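# Beyond logarithmic rates in circular errors-in-variables regression with generic reversible Markov predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent observations and supersmooth measurement errors, Hölder regression functions can be estimated only at logarithmic rates. We show that this can fail when the latent circular predictor is a Markov chain. For reversible chains and errors with zero mean direction, we construct a local constant estimator that uses neither the error law nor the transition law. Take any reversible chain with a smooth positive joint density, independence included, and perturb that density by an arbitrarily small Gaussian series of high finite smoothness. Almost surely, when the perturbed density is positive and the measurement and regression errors are supersmooth, the minimax risk and the risk of our estimator eventually lie between $\exp(-C\sqrt{\log n\log\log n})$ and $\exp(-c\sqrt{\log n\log\log n})$. The lower bound holds for every chain with a Lipschitz transition density. The same estimator attains the exact minimax rates for three classes of symmetric random walks observed with wrapped Normal errors, for Hölder exponents up to one.

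## 1 Introduction

Directions are often recorded in sequence, as happens with winds, currents and animal headings. They are also often recorded inaccurately. When such a direction is used as a predictor, we face an errors-in-variables problem with a serially dependent latent variable.

For independent real-valued data, Fan and Truong (1993) proved that supersmooth measurement errors force logarithmic rates. With Normal errors and smoothness $s$, the optimal squared error has order $(\log n)^{-s}$. Work on dependent data has mainly shown that deconvolution estimators keep the behaviour they have under independence: see Fan and Masry (1992), Comte et al. (2008) and, for long memory with supersmooth errors, Kulik (2008). Dependence has also been used to identify an unknown error law, by Hu and Shum (2012) and Gassiat et al. (2020). The general theory of Gassiat et al. (2022) provides rates in that situation, and these are again logarithmic.

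In the circular domain, Di Marzio et al. (2023) introduced deconvolution kernel regression for independent data and a known error law. Nguyen and Pham Ngoc (2025) obtained adaptive estimators, with logarithmic rates in the supersmooth case, and Woolsey and Huang (2025) studied linear predictors. The wind data analysed by Di Marzio et al. (2023) met neither assumption. Every second day was discarded to weaken the serial correlation, and the error concentration was fixed by hand.

In this paper we show that serial dependence can replace knowledge of the error law, and can also improve the optimal rate. For a reversible chain, the past and the future are conditionally independent copies of each other given the present. The product of one function evaluated on both therefore acts, on average, as a nonnegative kernel in the latent angle. We choose the most concentrated such kernel by solving an eigenvalue problem. Our main result is that, for almost every chain in a family of small random perturbations, the risk decreases faster than every power of $1/\log n$ under supersmooth errors. When the regression errors are also supersmooth, we determine the order of the logarithm of the minimax risk.

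Section 2 sets out the model and Sect. 3 defines the estimator. Section 4 gives rates for generic chains, persistent chains and random walks. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Some preliminaries

Let $\mathbb T$ be the circle. Integrals, densities and the norm $\|\cdot\|$ of a function refer to the uniform probability measure unless another measure is shown. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $d$ for the usual distance on $\mathbb T$ or $\mathbb R$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

For $t=1,\dots,n$ we observe
$$\Phi_t=(\Theta_t+\varepsilon_t)\bmod 2\pi$$
together with a circular or a linear response,
$$\Delta_t=(m(\Theta_t)+\zeta_t)\bmod 2\pi\qquad\text{or}\qquad Y_t=m(\Theta_t)+\zeta_t .$$
Put $\lambda_\ell=\mathsf E[e^{i\ell\varepsilon_1}]$. We use the following assumptions.

* **(A1)** $(\Theta_t)$ is a stationary reversible Markov chain with marginal law $\mu$. Its transition operator $Qv(\theta)=\mathsf E[v(\Theta_1)\mid\Theta_0=\theta]$ has norm less than one on the mean-zero subspace of $L^2(\mu)$.
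* **(A2)** The sequences $(\varepsilon_t)$ and $(\zeta_t)$ are i.i.d., and are independent of each other and of the chain. The coefficient $\lambda_1$ is real and positive. For a circular response, $\mathsf E[e^{i\zeta_1}]>0$. For a linear response, $\zeta_1$ has zero mean and finite variance.
* **(A3)** For fixed $s\in(0,1]$ and $B>0$, the function $m$ belongs to the class $\mathcal H$ defined by $d(m(\theta),m(\theta'))\le B\,d(\theta,\theta')^s$ and, for a linear response, $|m|\le B$.

The condition on $\lambda_1$ says that the error has zero mean direction and nonzero mean resultant length. The norm condition in (A1) holds whenever the transition law dominates a positive multiple of $\mu$.

Set $V_t=e^{i\Delta_t}$ or $V_t=Y_t$, and $g(\theta)=\mathsf E[V_t\mid\Theta_t=\theta]$. Thus $m=\arg g$ or $m=g$, respectively.

We call the measurement error *supersmooth* if, for some $b\ge1$ and all $\ell$,
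$$\exp(-C|\ell|^b)\le|\lambda_\ell|\le C\exp(-c|\ell|^{1/b}).\tag{1}$$
This covers the wrapped Normal, wrapped Cauchy and von Mises laws. We call the regression error supersmooth if it is circular with Fourier coefficients satisfying the upper bound in (1), or if it is linear and Normal with positive variance.

The minimax risk is
$$R_n=\inf_{\tilde m}\sup_{m\in\mathcal H}\mathsf E\int d(\tilde m,m)^2 .$$
Here $\tilde m$ may depend on the laws of the chain and of both errors.

A *word* is a finite, possibly empty, sequence of integers $w=(\ell_1,\dots,\ell_J)$. Its length is $J$ and its *size* is $|w|=J+\sum_j|\ell_j|$. Define
$$\lambda_w=\prod_j\lambda_{\ell_j},\qquad u_w(\theta)=\mathsf E\Big[\exp\Big(i\sum_j\ell_j\Theta_j\Big)\Bigm|\Theta_0=\theta\Big].$$
Then $|u_w|\le1$, the empty word gives the constant 1, and
$$Q(e^{i\ell\,\cdot}\,u_w)=u_{(\ell,w)}.\tag{2}$$

## 3 Local constant regression with past and future weights

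Let $r=\lfloor(\log n)/12\rfloor$, and let $\mathcal W$ be the set of words of size at most $r$. Since $\sum_w4^{-|w|}=12/7$, there are at most $2n^{1/8}$ such words. For $a\in\mathbb C^{\mathcal W}$ put
$$\xi_t^\pm(a)=\sum_{w\in\mathcal W}a_w\exp\Big(i\sum_j\ell_j\Phi_{t\pm j}\Big),\qquad \omega_t(a)=\operatorname{Re}\big\{\xi_t^-(a)\,\overline{\xi_t^+(a)}\big\}.$$
Given $\Theta_t$, the variables $\xi_t^-(a)$, $\xi_t^+(a)$ and the pair $(\Phi_t,V_t)$ are independent. By reversibility, the first two have the same conditional mean. Hence
$$\mathsf E[\omega_t(a)\mid\Theta_t,\Phi_t,V_t]=|u_a(\Theta_t)|^2,\qquad u_a=\sum_{w\in\mathcal W}a_w\lambda_wu_w .\tag{3}$$

Write $\operatorname{av}$ for the average over $r<t\le n-r$. Set $\tau=n^{-1/4}$ and
$$\hat D(a)=\operatorname{av}\omega_t(a)+\tau\|a\|^2 .$$
At $\theta\in\mathbb T$, define
$$\hat a\in\operatorname*{argmax}_{a\ne0}\frac{\operatorname{av}\{\cos(\Phi_t-\theta)\,\omega_t(a)\}}{\hat D(a)},\qquad \hat g(\theta)=\frac{\operatorname{av}\{V_t\,\omega_t(\hat a)\}}{\hat D(\hat a)} .\tag{4}$$
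If the Hermitian form $\hat D$ is not positive definite, put $\hat g=0$. For a circular response, let $\hat m=\operatorname{atan2}(\operatorname{Im}\hat g,\operatorname{Re}\hat g)$, with value 0 when $\hat g=0$. For a linear response, let $\hat m$ be $\hat g$ truncated to $[-B,B]$.

We assess $\hat m$ by its uniform risk
$$U_n=\sup_{m\in\mathcal H}\mathsf E\Big[\sup_\theta d(\hat m(\theta),m(\theta))^2\Big],$$
which satisfies $U_n\ge R_n$. The role of a bandwidth is played by $h_n$, where
$$h_n^2=\sup_\theta\ \inf_{a:\,u_a\ne0}\ \frac{\int\{1-\cos(\cdot-\theta)\}|u_a|^2\,d\mu+\tau\|a\|^2}{\int|u_a|^2\,d\mu}.$$

**Result 1** *Under (A1)–(A3), $U_n\le C(h_n^{2s}+n^{-1/5})$.*

**Proof** See Appendix. □

**Remark 1** The vector $\hat a$ is a leading generalized eigenvector of two Hermitian matrices of order at most $2n^{1/8}$. The error law is not needed because replacing $\Theta_t$ by $\Phi_t$ inside the cosine multiplies the expected numerator in (4) by $\lambda_1$. This does not change the maximizer.

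**Remark 2** Identity (3) is a form of reflection positivity (Osterwalder and Schrader 1973). Using neighbouring observations as instruments is familiar from Hu and Shum (2012). Concentrating a squared function through an eigenvalue problem appears in polynomial optimization (Lasserre 2011).

## 4 Rates of convergence with errors-in-variables

### 4.1 Generic predictor

We begin with a limit on what dependence can achieve. It does not require (A1).

**Result 2** *Let $(\Theta_t)$ be a homogeneous Markov chain whose transition density is Lipschitz on $\mathbb T^2$. Assume (A2), (A3), and that both errors are supersmooth. Then, for some $C=C(s,b)$ and all large $n$,*
$$R_n\ge\exp\big(-C\sqrt{\log n\,\log\log n}\big).$$

**Proof** See Appendix. □

To describe chains that reach this limit, let $\chi_{2k-1}=\sqrt2\cos(k\,\cdot)$ and $\chi_{2k}=\sqrt2\sin(k\,\cdot)$ for $k\ge1$. Let $G=(G_{jk})$ be an infinite symmetric matrix with independent $N(0,1)$ entries above the diagonal and independent $N(0,2)$ entries on it. For any $\alpha\ge10$, define
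$$Z(\theta,\theta')=\sum_{j,k\ge1}(jk)^{-\alpha}G_{jk}\,\chi_j(\theta)\chi_k(\theta').$$
Almost surely $Z$ is symmetric, integrates to zero in each variable, and has continuous derivatives of every order below $\alpha-1$.

Take any symmetric, positive, infinitely differentiable density $p_0$ on $\mathbb T^2$, with marginal density $f$. For any $\delta>0$, put
$$p=p_0+\delta Z.\tag{5}$$
The event $\min p>0$ has positive probability, which tends to one as $\delta\to0$. On this event $p$ is the density of $(\Theta_0,\Theta_1)$ for a chain satisfying (A1), and the marginal density is still $f$. Risks are computed with $Z$ held fixed.

Our main result is the following.

**Result 3** *Assume (A2), (A3) and the lower bound in (1). There is $c=c(s,b,\alpha)>0$ such that, for almost every $Z$ with $\min p>0$, the chain defined by (5) satisfies*
$$U_n\le\exp\big(-c\sqrt{\log n\,\log\log n}\big)$$
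*for all large $n$. If both errors are supersmooth, it follows that*
$$\log(1/R_n)\asymp\log(1/U_n)\asymp\sqrt{\log n\,\log\log n}.$$

**Proof** See Appendix. □

**Remark 3** Take $p_0=1$ and wrapped Normal measurement errors. For $\delta=0$ the data are independent, and $R_n\ge c(\log n)^{-s}$ by Result 5 below. The perturbation leaves the law of each single observation unchanged, yet the risk becomes $o((\log n)^{-A})$ for every $A$.

**Remark 4** The rate comes from the following count. Each additional lag, used at about $L$ frequencies, multiplies by $L$ the number of usable functions of the present angle. Obtaining $K$ functions takes $\log K/\log L$ lags, and each lag inflates the variance by a power of $K$. Supersmooth errors allow $L$ to be a power of $\log K$. The resulting balance is $(\log K)^2/\log\log K\asymp\log n$.

### 4.2 Persistent predictor

The next statement places no condition on the measurement error beyond $\lambda_1>0$. In particular, all higher Fourier coefficients may vanish.

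**Result 4** *Assume (A1)–(A3).*

*(i) If $Q$ is injective on $L^2(\mu)$ and $\mu$ has full support, then $U_n\to0$.*

*(ii) If $Q$ has a bounded inverse, and $\mu$ has a density bounded away from zero and infinity, then $U_n\le C(\log n)^{-2s}$.*

**Proof** See Appendix. □

The inverse is bounded when the chain is a reversible jump process with bounded jump rates, observed at regular times. It is also bounded when the probability of staying in place is bounded below by a number exceeding $1/2$.

### 4.3 Random walk predictor

Let $\Theta_1$ be uniform, and let the steps $\Theta_{t+1}-\Theta_t$ be i.i.d. and independent of $\Theta_1$. Suppose that their law is symmetric and dominates a positive multiple of the uniform law. Denote its Fourier coefficients by $\varphi_k$. Then (A1) holds.

**Result 5** *Assume (A2), (A3), and wrapped Normal measurement errors with positive variance.*

*(i) If $\varphi_k=\exp(-c|k|^\gamma)$ with $0<\gamma<2$, then $R_n\asymp U_n\asymp(\log n)^{-4s/(2+\gamma)}$.*

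*(ii) If $|\varphi_k|\asymp|k|^{-\nu}$ over $k\neq0$, with $\nu>1$, then $R_n\asymp U_n\asymp(\log n)^{-2s}(\log\log n)^s$.*

*(iii) If $\inf_k|\varphi_k|>0$, then $R_n\asymp U_n\asymp(\log n)^{-2s}$.*

*For uniform steps, that is, for independent predictors, $R_n\ge c(\log n)^{-s}$.*

**Proof** See Appendix. □

Wrapped Cauchy steps belong to case (i) and wrapped Laplace steps to case (ii). All three rates are strictly faster than under independence. Case (iii) also shows that Result 4(ii) cannot be improved in general.

## 5 Discussion

The optimal rate in errors-in-variables regression depends on the joint law of the predictors, even when they mix geometrically and their marginal law is fixed. For reversible predictors, one estimator exploits this dependence without knowing the error law.

The results have several limits. The word "generic" refers to the Gaussian perturbations (5), and Result 5 shows that structured chains can behave differently. Result 3 gives the order of the logarithm of the risk but not its leading constant. It is asymptotic, and the sample size from which it applies depends on the chain and may be very large for small $\delta$. We make no finite-sample claims. Upper bounds for non-reversible chains, and sharp random walk rates for $s>1$, are not treated here.

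## Appendix A

**Proof of Result 1.** The matrix of the Hermitian form $\omega_t$ has entries of modulus at most one. For $X_t\in\{1,e^{i\Phi_t},V_t\}$, consider the matrix of $\operatorname{av}(X_t\omega_t)$ minus its expectation. Let $\eta$ be the largest of the three Frobenius norms.

Each summand depends only on times $t-r,\dots,t+r$. By (A1), covariances decay geometrically beyond lag $2r$, so each entry has variance at most $C(r+1)/n$. Thus $\mathsf E\eta^2\le Cn^{-3/4}\log n$, and
$$\mathsf P(\eta>\lambda_1\tau/4)\le Cn^{-1/5}.$$
The loss is bounded, so it suffices to work on the event $\eta\le\lambda_1\tau/4$.

Fix $\theta$ and write
$$A(a)=\int|u_a|^2d\mu,\qquad S(a)=\int\{1-\cos(\cdot-\theta)\}|u_a|^2d\mu,$$
$$\hat S(a)=\hat D(a)-\lambda_1^{-1}\operatorname{av}\{\cos(\Phi_t-\theta)\omega_t(a)\}.$$
By (3),
$$\tfrac34\tau\|a\|^2\le\hat D(a)-A(a)\le\tfrac54\tau\|a\|^2,\qquad \big|\hat S(a)-S(a)-\tau\|a\|^2\big|\le\tfrac12\tau\|a\|^2 .$$
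In particular $\hat D$ is positive definite. The vector $\hat a$ minimizes $\hat S/\hat D$. Normalizing it by $\hat D(\hat a)=1$ gives
$$A(\hat a)\le1,\qquad S(\hat a)+\tau\|\hat a\|^2\le2\hat S(\hat a)\le3h_n^2 .$$
Now use (3), Hölder's inequality and $d(x,0)^2\le\pi^2(1-\cos x)/2$:
$$|\hat g(\theta)-g(\theta)|\le\int|g-g(\theta)|\,|u_{\hat a}|^2d\mu+C\tau\|\hat a\|^2\le C(h_n^s+h_n^2).$$
The empty word shows that $h_n^2\le3$, so the right side is at most $Ch_n^s$, for all $\theta$ simultaneously. For a circular response, conclude with $d(\hat m,m)\le\pi|\hat g-g|/\mathsf E[e^{i\zeta_1}]$. □

We shall bound $h_n$ as follows. Let $F_{k,\theta}$ be the Fejér kernel of degree $k$ centred at $\theta$, scaled to have norm one. Parseval's identity gives $\int\{1-\cos(\cdot-\theta)\}F_{k,\theta}^2\le Ck^{-2}$. Suppose that $\mu$ has a density bounded away from zero and infinity, that $k=k_n\to\infty$, and that for each $\theta$ there is $a\in\mathbb C^{\mathcal W}$ with
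$$\|a\|\le n^{1/16},\qquad\|u_a-F_{k,\theta}\|\le C/k .\tag{6}$$
Then $h_n^2\le C(k^{-2}+n^{-1/8})$, and Result 1 yields
$$U_n\le C(k^{-2s}+n^{-s/8}).\tag{7}$$

For lower bounds we use the two-point inequality. If $m,m'\in\mathcal H$ give data laws at total variation distance at most $1/2$, then
$$R_n\ge c\int d(m,m')^2.\tag{8}$$

**Proof of Result 2.** We show that there are too few distinguishable data laws to separate the members of $\mathcal H$. This way of proving instability follows Mandache (2001). The splitting of the chain follows Athreya and Ney (1978).

Consider first a circular response. Put
$$\Lambda=\sqrt{\log n\log\log n},\qquad M=\lceil e^\Lambda\rceil,\qquad J=\lceil3\log n/\Lambda\rceil,\qquad L=\lceil(\log n)^{b+2}\rceil .$$
Divide $\mathbb T$ into $M$ equal arcs. Let $q$ be the transition density, and let $q_-$ equal the infimum of $q$ on each product of two arcs. Using $q=q_-+(q-q_-)$, label a transition *regular* when it comes from $q_-$. From any state, an irregular transition has probability at most $C/M$. After a regular transition into a given arc, the state is uniform on that arc, independently of the past.

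Cut the infinite sequence of observations into blocks at the regular transitions. For each block record its length, its observations, and the arc entered next. Given its starting arc $i$, this record has a law $\Pi_i^m$ that does not depend on earlier records. Let $\Pi_0^m$ be the law of the first record. The sample is a function of the first $n$ records. Coupling them successively, the data laws satisfy
$$\mathrm{TV}(\mathsf P_m,\mathsf P_{m'})\le n\max_{0\le i\le M}\mathrm{TV}(\Pi_i^m,\Pi_i^{m'}).\tag{9}$$

A block is longer than $J$ with probability at most $(C/M)^J\le n^{-2}$. Fix $i$, a length $j\le J$ and the next arc. The observations then have a sub-probability density on $\mathbb T^{2j}$, which is a mixture of translates of the product error density. Its Fourier coefficients are therefore bounded by products of error coefficients.

Let $A\ge1$ bound the sum of the absolute Fourier coefficients of each error. Their tails beyond $L$ are at most $n^{-4}$ for large $n$. Hence the coefficients of the block density outside $[-L,L]^{2j}$ have absolute sum at most $2JA^{2J}n^{-4}\le n^{-3}$.

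Over all starting arcs, lengths and next arcs, the number of remaining coefficients is at most
$$D_0=(M+1)MJ(2L+1)^{2J}\le e^{C(b)\Lambda}.$$
They lie in the unit disc. Partitioning the disc into cells of diameter at most $n^{-3}$ divides $\mathcal H$ into at most $(Cn^6)^{D_0}$ classes. Two members of one class have $\mathrm{TV}(\Pi_i^m,\Pi_i^{m'})\le Cn^{-2}$ for all $i$. By (9), their data laws are within $C/n$.

The Varshamov–Gilbert construction with $D$ disjoint bumps gives, for large $D$, at least $2^{D/8}$ members of $\mathcal H$ with pairwise $L^2$ distances at least $cD^{-s}$ (Tsybakov 2009, Sect. 2.6). Take $D=\lceil C'D_0\log n\rceil$ with $C'$ large. Two of these functions share a class, and (8) gives $R_n\ge cD^{-2s}\ge e^{-C(s,b)\Lambda}$.

For a Normal linear response, reduce $Y_t$ modulo $\log n$. With probability tending to one, uniformly in $m$, all $|Y_t|$ are below $(\log n)/2$, and the reduction loses nothing. The reduced error has Fourier coefficients $\exp\{-c\ell^2/(\log n)^2\}$. The argument above applies with $A=C\log n$, since $A^{2J}=n^{o(1)}$ still holds. □

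**Proof of Result 3.** The second assertion follows from the first and Result 2, because $p(\theta,\theta')/f(\theta)$ is Lipschitz. We prove the first by verifying (6). Until Step 5, all functions and sequences are real.

*Step 1: reduction.* The function $p_0-f\otimes f$ is smooth and symmetric, with zero marginals. It therefore equals $\sum(jk)^{-\alpha}T_{jk}\chi_j\otimes\chi_k$ for a symmetric matrix $T$ with $\sum T_{jk}^2<\infty$. By the Cameron–Martin theorem, $G+T/\delta$ and $G$ have the same null sets. Steps 2–4 establish an almost sure property of $G$ that involves only $f$. We may thus rename $G+T/\delta$ as $G$, treat it as having the original law, and write $p=f\otimes f+\delta Z$.

For a sequence $x$, let $|x|_\nu^2=\sum_jj^{2\nu}x_j^2$, and let $\mathcal X=\{x:|x|_\alpha<\infty\}$. Orthogonality refers to $\ell^2$, and $\Pi_E$ is the orthogonal projection on $E$. Define
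$$Wv=\big(j^{-\alpha}\langle v,\chi_j\rangle\big)_{j\ge1},\qquad W^*x=\sum_jj^{-\alpha}x_j\chi_j .$$
Then $|Wv|_\alpha\le\|v\|$ and, when $p>0$,
$$Qv=\int vf+\delta f^{-1}W^*GWv.\tag{10}$$
Almost surely $\sum(jk)^{-\alpha}|G_{jk}|<\infty$. So $\langle Gx,y\rangle$ is a well-defined symmetric form on $\mathcal X$, and $\Pi_EGy$ is defined for $y\in\mathcal X$ and finite-dimensional $E\subset\mathcal X$. For fixed arguments the form is centred Gaussian, with
$$\mathsf E[\langle Gx,y\rangle\langle Gx',y'\rangle]=\langle x,x'\rangle\langle y,y'\rangle+\langle x,y'\rangle\langle y,x'\rangle .\tag{11}$$

*Step 2: a growing family of subspaces.* For a large integer $J$, put
$$L=\lfloor J^{1/b}\rfloor\ge4,\qquad K=L^J .$$
Both $J$ and $L$ are $K^{o(1)}$. Let $\mathcal P$ be the span of $\cos(\ell\,\cdot)$, $1\le\ell\le2L$. For $P\in\mathcal P$, both $\|P\|_\infty$ and the sum of its absolute Fourier coefficients are at most $2\sqrt L\|P\|$.

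We construct subspaces $N_0,\dots,N_J$ of $\mathcal X$ with $\dim N_j=L^j$. Write $E_j=N_0\oplus\dots\oplus N_j$, so that $\dim E_j\le2L^j$. Start with the line $N_0$ spanned by $W\chi_1$. Given $N_j$, choose an orthonormal basis $(x_i)$ of it and set $v_i=f^{-1}W^*Gx_i$. For $j<J$, call stage $j$ *successful* if
$$\Big\|\sum_iW(P_iv_i)\Big\|\ge K^{-2\alpha-2}\max_i\|P_i\|\qquad\text{for all }P_i\in\mathcal P.\tag{12}$$
In that case the sums in (12) form a space of dimension $2L^{j+1}$. Choose $N_{j+1}$ inside it so that
$$\langle x,y\rangle=\langle Gx,y\rangle=0\qquad(x\in E_j,\ y\in N_{j+1}).\tag{13}$$
This is possible because (13) imposes at most $4L^j\le L^{j+1}$ conditions. After an unsuccessful stage, take any subspace of $\mathcal X$ of the required dimension satisfying (13). All choices are made measurably, using only the vectors $Gx$ with $x\in E_j$.

We now use successive Gaussian conditioning, as in Bolthausen (2014). For fixed $E$, (11) shows that the form restricted to $E^\perp$ is independent of $(Gx)_{x\in E}$. By induction, given the history that determines $N_j$, the form on $E_{j-1}^\perp$ is still centred Gaussian with covariance (11). By (13), $Gx_i$ has no component in $E_{j-1}$. Conditionally on that history, therefore,
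$$Gx_i=\Pi_{N_j}Gx_i+\gamma_i.\tag{14}$$
Here the compression of $G$ to $N_j$ is distributed as a leading square block of $G$. The $\gamma_i$ are independent standard Gaussian sequences projected on $E_j^\perp$, and they are independent of that compression.

*Step 3: four properties.* Write $E=E_{J-1}$. We claim that the following hold with probability at least $1-CK^{-1/2}$.

* (a) $|Gx|_{-1}\le K\|x\|$ for $x\in E_J$. Consequently $\|\Pi_{E_J}Gy\|\le K|y|_1$ for $y\in\mathcal X$, and every $v_i$ has norm at most $CK$.
* (b) The compression $G_E$ of $G$ to $E$ satisfies $\|G_E^{-1}\|\le K^2$.
* (c) $\|\Pi_{N_J}Gy\|\ge\|\Pi_{E^\perp}y\|$ for every $y$ supported on the indices $j\le K/4$.
* (d) Every stage is successful.

For (a), conditioning and (11) give $\mathsf E|Gx_i|_{-1}^2\le4$ for each of the at most $2K$ basis vectors. By Markov's inequality, the sum of these squared norms exceeds $K^2$ with probability at most $8/K$.

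For (b), the matrix $G_E$ is block diagonal by (13). A block of order $D$ is the sum of its traceless part and an independent $N(0,2/D)$ multiple of the identity. So it has an eigenvalue in $[-K^{-2},K^{-2}]$ with probability at most $D^{3/2}K^{-2}$. Summing over the blocks gives at most $2K^{-1/2}$.

For (c), let $H$ be the projection on $E^\perp$ of the vectors supported on $j\le K/4$, and let $N'=N_J\cap H^\perp$. Then $\dim H\le K/4$ and $\dim N'\ge3K/4$. Conditionally on the history, the form on $N'\times H$ has a matrix of independent standard Gaussians. For such a matrix with $D_1$ rows and $D_2\le D_1$ columns, the least singular value is below $\sqrt{D_1}-\sqrt{D_2}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). It is thus at least one, except with probability $e^{-cK}$. Finally, (13) gives $\Pi_{N_J}Gy=\Pi_{N_J}G\Pi_{E^\perp}y$.

For (d), we first show that, for each $P\in\mathcal P$ of norm one,
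$$S_Px=W\big((P/f)\,W^*x\big)\quad\text{has at least $4K$ singular values}\ \ge K^{-2\alpha-1}.\tag{15}$$
For even $M$ we have $\sum_{j\le M}\chi_j^2=M$. On the span of $\chi_1,\dots,\chi_M$, multiplication by $P/f$ therefore has squared Hilbert–Schmidt norm at least $cM$ and squared operator norm at most $CL$. So at least $cM/L$ of its singular values exceed a positive constant.

Choose $M$ to be a sufficiently large multiple of $LK$. There is then a $4K$-dimensional space of functions $v$ in this span for which $z=(P/f)v$ has mean zero and $\|z\|\ge c\|v\|$. Bernstein's inequality gives $\|z'\|\le C\sqrt LM\|z\|$. Applying Jensen's inequality to the squared coefficients of $z$, we get
$$\|Wz\|\ge(C\sqrt LM)^{-\alpha}\|z\|.$$
Also $v=W^*x$ with $\|v\|\ge M^{-\alpha}\|x\|$. Hence $\|S_Px\|\ge cL^{-5\alpha/2}K^{-2\alpha}\|x\|$ on a space of dimension $4K$, which proves (15).

Now fix a stage $j<J$ and an index $i$. Condition on the history, on the compression to $N_j$, and on all $\gamma_{i'}$ with $i'\ne i$. Let $H_i$ be spanned by the vectors $W(Pv_{i'})$, with $P\in\mathcal P$ and $i'\ne i$. Then $\dim H_i+\dim E_j\le3K$.

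For a fixed unit $P$, (14) shows that $\Pi_{H_i^\perp}W(Pv_i)$ is a fixed vector plus the image of a standard Gaussian sequence under $\Pi_{H_i^\perp}S_P\Pi_{E_j^\perp}$. This operator differs from $S_P$ by rank at most $3K$. By (15), it has $K$ singular values of size at least $K^{-2\alpha-1}$. Bounding the Gaussian density in those directions, with $\epsilon=K^{-2\alpha-2}$, gives
$$\mathsf P\big(\|\Pi_{H_i^\perp}W(Pv_i)\|\le2\epsilon\big)\le(2/K)^K .$$

Under (a), the map $P\mapsto W(Pv_i)$ has norm at most $K^2$. The unit sphere of $\mathcal P$ has an $\epsilon K^{-2}$-net with at most $(3K^{2\alpha+4})^{2L}$ points. A union bound over the net and all $i,j$ has total probability less than $1/K$ for large $J$. Outside this event, and under (a),
$$\|\Pi_{H_i^\perp}W(Pv_i)\|\ge\epsilon\|P\|\qquad\text{for all }i,j,P.$$
Projecting the sum in (12) on $H_i^\perp$, where $i$ maximizes $\|P_i\|$, proves (d).

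Since $K\ge4^J$, the Borel–Cantelli lemma shows that almost surely (a)–(d) hold for all large $J$. Fix such a $G$ and such a $J$.

*Step 4: approximation of smooth functions.* By (12), each $x\in N_{j+1}$ can be written as
$$x=W\Big(\sum_iP_iv_i\Big),\qquad\max_i\|P_i\|\le K^{2\alpha+2}\|x\|.\tag{16}$$
Together with (a), this gives $|x|_\alpha\le K^{2\alpha+5}\|x\|$. Thus $|x|_\alpha\le K^{2\alpha+6}\|x\|$ throughout $E$.

Let $y=W\psi$, where $\|\psi\|\le1$ and $\|\Pi_{E_J}Gy\|\le K^{-\alpha}$. We show that $\|y\|\le C/K$. Split $y=y^{\rm lo}+y^{\rm hi}$ at the index $K/4$. Since $|y|_\alpha\le1$, we have $|y^{\rm hi}|_1\le CK^{1-\alpha}$. By (c) and (a), the vector $y'=\Pi_{E^\perp}y$ satisfies
$$\|y'\|\le\|\Pi_{N_J}Gy^{\rm lo}\|+\|y^{\rm hi}\|\le K^{-\alpha}+(K+1)|y^{\rm hi}|_1\le CK^{2-\alpha}.$$
Moreover $|y'|_\alpha\le1+|\Pi_Ey|_\alpha\le K^{3\alpha}$. Splitting $y'$ at the index $K^4$ yields
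$$|y'|_1\le K^4\|y'\|+K^{4(1-\alpha)}|y'|_\alpha\le CK^{6-\alpha}.$$
Since $G_E\Pi_Ey=\Pi_EGy-\Pi_EGy'$, properties (a) and (b) give
$$\|\Pi_Ey\|\le K^2\big(K^{-\alpha}+K|y'|_1\big)\le CK^{9-\alpha}.$$
As $\alpha\ge10$, we conclude that $\|y\|\le C/K$. By homogeneity, every $\psi\in L^2$ satisfies
$$\|W\psi\|\le CK^{-1}\|\psi\|+CK^{\alpha-1}\|\Pi_{E_J}GW\psi\|.$$

Let $z\in\ell^2$. By the Hahn–Banach theorem, the functional $\psi\mapsto\langle z,W\psi\rangle$ is a sum of two functionals, each dominated by $\|z\|$ times one of the terms on the right. Equivalently, there is $x\in E_J$ with
$$\|x\|\le CK^{\alpha-1}\|z\|,\qquad\|W^*z-W^*Gx\|\le CK^{-1}\|z\|.\tag{17}$$

Take $k=\lfloor K^{1/(\alpha+1)}\rfloor$ and $F=F_{k,\theta}$. The function $f\cdot(F-\int Ff)$ has mean zero. Since $f$ is smooth, it equals $W^*z$ with $\|z\|\le Ck^\alpha$. For the vector $x$ in (17), the function
$$u=\int Ff+f^{-1}W^*Gx$$
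satisfies $\|u-F\|\le Ck^\alpha/K\le C/k$, uniformly in $\theta$.

*Step 5: the size of the coefficients.* Suppose now that $p>0$. Say that a function has *depth $j$ and cost $R$* if it is a linear combination of functions $e^{i\ell\,\cdot}u_w$ in which:

* every word $w$ has length at most $j$;
* $\ell$ and all letters of $w$ are at most $2L$ in absolute value;
* the coefficients have absolute sum at most $R$.

Call the combination *pure* if only $\ell=0$ occurs. If $v$ has depth $j$ and cost $R$, then $|\int vf|\le R$. By (2) and (10), $f^{-1}W^*GWv$ is then pure, with depth $j+1$ and cost $2R/\delta$.

By induction using (16), each unit vector of $N_j$ equals $Wv$ for some $v$ of depth $j$ and cost $2K^{(2\alpha+4)j}$. Indeed, $\chi_1$ has cost $\sqrt2$, and one stage multiplies the cost by at most
$$L^j\cdot2\sqrt L\,K^{2\alpha+2}\cdot2/\delta\le K^{2\alpha+4}.$$
Decompose the vector $x$ of Step 4 along $N_0,\dots,N_J$. It follows that $u=\sum_wc_wu_w$ is pure, with depth $J+1$ and cost $K^{(2\alpha+4)(J+1)}$.

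Put $a_w=c_w/\lambda_w$. By (1) and $L^b\le J$, we have $|\lambda_w|\ge e^{-CJ^2}$. Hence, for large $J$,
$$\log\|a\|\le(2\alpha+5)J^2\log J .$$
Choose $J=\lfloor c_0\sqrt{\log n/\log\log n}\rfloor$ with $c_0=c_0(\alpha)$ small. Then $\|a\|\le n^{1/16}$. All words used have size at most $(J+1)(2L+1)=o(\log n)$, so they belong to $\mathcal W$ and $u_a=u$. Thus (6) holds, with
$$\log k\ge c(b,\alpha)\sqrt{\log n\log\log n}.$$
Inequality (7) completes the proof. □

**Proof of Result 4.** Only the letters $0,\pm1$ are used, so every $\lambda_w$ below is positive.

(i) Let $\mathcal S$ be the closed span in $L^2(\mu)$ of the corresponding functions $u_w$. By (2), $Q\mathcal S\subset\mathcal S$. Since $Q$ is self-adjoint, it commutes with the projection on $\mathcal S^\perp$. For $v\in\mathcal S$, (2) also gives $Q(e^{\pm i\cdot}v)\in\mathcal S$. Injectivity then forces $e^{\pm i\cdot}v\in\mathcal S$. As $1\in\mathcal S$, we obtain $\mathcal S=L^2(\mu)$.

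Cover $\mathbb T$ by finitely many short arcs, and approximate their indicators by functions $u_a$ with fixed $a$. Since $\tau\to0$ and the arcs can be arbitrarily short, $h_n\to0$. Apply Result 1.

(ii) There is $\rho\in(0,1)$ with $\|I-Q^2\|\le\rho$, so $I=\sum_{j\ge0}Q^2(I-Q^2)^j$. Let $M$ denote multiplication by $e^{i\cdot}$. For $1\le l\le k$,
$$e^{il\,\cdot}=\sum_{j_1,\dots,j_l\ge0}\big\{Q^2(I-Q^2)^{j_1}M\big\}\cdots\big\{Q^2(I-Q^2)^{j_l}M\big\}1 .$$
For a large constant $A$, the terms with $j_1+\dots+j_l>Ak$ have total norm at most $\rho^{Ak/2}(1-\sqrt\rho)^{-k}\le e^{-k}$. By (2), the other terms expand into functions $u_w$ with $|w|\le Ck$ and $\lambda_w=\lambda_1^l$. Their coefficients have absolute sum at most $e^{Ck}$. Negative frequencies follow by conjugation.

Summing over the Fourier expansion of $F_{k,\theta}$ proves (6) for $k=\lfloor c\log n\rfloor$ with $c$ small. Apply (7). □

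**Proof of Result 5.** Put $\beta(k)=k^\gamma$, $\log k$ and $1$ in cases (i), (ii) and (iii), respectively. Define $\kappa_n$ by $\kappa_n\sqrt{\beta(\kappa_n)}=\log n$. In each case the claimed rate is of order $\kappa_n^{-2s}$.

*Upper bound.* For a random walk,
$$u_w(\theta)=e^{i(\ell_1+\dots+\ell_J)\theta}\prod_{j=1}^J\varphi_{\ell_j+\dots+\ell_J}.$$
Let $L=\lceil\sqrt{\beta(k)}\rceil$. Any integer $l$ with $|l|\le k$ is a sum of at most $\lceil k/L\rceil$ letters of the same sign, each of absolute value at most $L$. The resulting word has size at most $2k$. The function $\lambda_wu_w$ equals $e^{il\,\cdot}$ times a constant of modulus at least
$$\exp\big[-C\lceil k/L\rceil\{L^2+\beta(k)\}\big]\ge\exp\big\{-C'k\sqrt{\beta(k)}\big\}.$$
For $k=\lfloor c\kappa_n\rfloor$ with $c$ small, we can therefore write $F_{k,\theta}=u_a$ exactly, with $a\in\mathbb C^{\mathcal W}$ and $\|a\|\le n^{1/16}$. Apply (7).

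*Lower bound.* For large $k$, consider $m_\pm=\pm ck^{-s}\cos(k\,\cdot)\in\mathcal H$. The two data laws arise by applying the same random transformation to
$$(\Phi_t,\,k\Theta_t)_{t\le n}\qquad\text{and}\qquad(\Phi_t,\,k\Theta_t+\pi)_{t\le n}.\tag{18}$$
We compare these two laws by assigning random degrees to the errors and the steps.

Choose $L_0$ so that $4\sum_{\ell>L_0}\lambda_\ell$ is below the minimum of the error density. That density equals
$$\Big\{1+2\sum_{1\le\ell\le L_0}\lambda_\ell\cos\ell x-2\sum_{\ell>L_0}\lambda_\ell\Big\}+\sum_{\ell>L_0}2\lambda_\ell(1+\cos\ell x),$$
where the expression in braces and all the other terms are nonnegative. So $\varepsilon_t$ can be generated by drawing a label $L_t$ and then sampling from a trigonometric polynomial density of degree at most $L_t$. The labels have Gaussian tails, and hence
$$M(x):=\mathsf E[e^{xL_t}]\le e^{C(x+x^2)}\qquad(x\ge0).$$

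Similarly, each step can be drawn from a trigonometric polynomial density of degree at most $k/4$, except with some probability $\eta\le e^{-c\beta(k)}$. Call such a step *smooth*. In case (iii), use the uniform component of the step law. In the other cases, take $\eta=\sum_{|j|>k/4}|\varphi_j|$ and subtract $\eta$ from the Fourier partial sum. For large $k$, the resulting function lies between zero and the step density.

Condition on all these labels, and cut $\{1,\dots,n\}$ into runs at the smooth steps. Suppose that $\sum L_t<k/2$ in every run. Consider a Fourier coefficient
$$\mathsf E\exp\Big\{i\sum_t(\ell_t\Phi_t+j_tk\Theta_t)\Big\}$$
of the conditional law, and put $S_t=\sum_{t'>t}(\ell_{t'}+kj_{t'})$. The coefficient vanishes unless $S_0=0$, all $|\ell_t|\le L_t$, and $|S_t|\le k/4$ whenever the step from $t$ to $t+1$ is smooth.

Under these conditions, $|\sum(\ell_t+kj_t)|\le k/2$ over each run. Hence $\sum j_t=0$ over each run. The shift by $\pi$ in (18) multiplies the coefficient by $(-1)^{\sum_tj_t}=1$, so the two conditional laws coincide.

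The total variation distance is therefore at most the probability that some run has $\sum L_t\ge k/2$. A union bound over its starting point and length bounds this by
$$n\sum_{j\ge1}\eta^{j-1}M(x)^je^{-xk/2}.$$
Take $x=c'\sqrt{\beta(k)}$, with $c'$ so small that $M(x)\le e^{c\beta(k)/2}$. Since $\beta(k)=o(k^2)$, the bound is at most $Cn\exp\{-c''k\sqrt{\beta(k)}\}$. It tends to zero when $k=\lceil A\kappa_n\rceil$ with $A$ large. Now (8) gives $R_n\ge c\kappa_n^{-2s}$.

For uniform steps every run has length one. The bound becomes $n\,\mathsf P(L_1\ge k/2)\le Cne^{-ck^2}$, and $k=\lceil A\sqrt{\log n}\rceil$ gives the last assertion. □
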